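\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Eh}{\widehat{E}}
\DeclareMathOperator{\diag}{diag}

\title{A Counting Proof for Learning Mixed Membership Mallows Models\\ from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the random projection algorithm of Ding, Ishwar and Saligrama recovers the reference rankings of an approximately separable Mixed Membership Mallows Model from polynomially many users. The main step is a count. The scores of the rows that the algorithm retains sum to at most one, and $K$ correct rows use up almost all of this total, so no other row has to be analyzed. We also show that the original theorem is false as printed, in two ways. Its separability threshold omits a condition number, and its bound on the number of users tends to zero as the number of comparisons per user grows. We prove the theorem with these two corrections, for the same algorithm and the same number of projections. The rest of the sample bound is recovered up to an absolute constant, and a logarithmic factor in the threshold is removed.
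\end{abstract}

\section{Introduction}

Pairwise comparisons collected from a population often reflect several competing rankings. In the Mixed Membership Mallows Model (M4) of \citet{DIS}, henceforth DIS, every user mixes $K$ shared Mallows distributions with personal weights. The main result of DIS, their Theorem~2, says that an algorithm based on random projections recovers all $K$ reference rankings, provided that each component has an approximately novel pair of items. The algorithm gives each row of a co-occurrence matrix a score, which estimates a solid angle. It retains $K$ well-separated rows of high score and regresses the other rows on them.

The proof in DIS is a perturbation analysis of the solid angles of both novel and non-novel rows. It takes the sample bound from an earlier paper. Our contribution is a proof that needs only a \emph{lower} bound on the scores of $K$ \emph{fixed} rows. Well-separated rows never win the same projection, so these lower bounds leave almost no score for a wrong row. The regression is then handled by one optimality inequality, and the sampling error by one Chernoff bound. We use nothing from DIS beyond the model and the algorithm.

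The printed statement of Theorem~2 cannot be proved, because it is false (Proposition~\ref{prop:false}). Our Theorem~\ref{thm:main} departs from it as follows.
\begin{enumerate}
\item The separability threshold is divided by the condition number $\chi$ of the normalized ranking matrix, and a factor $\sqrt{\log(W/q)}$ is dropped from its denominator. Without $\chi$, the algorithm can be inconsistent for every value of its tolerance $\zeta$.
\item The number of users must also exceed a quantity that does not depend on the number $N$ of comparisons per user. Some such condition is necessary, although we do not claim that ours is the weakest.
\item The $N$-dependent part of our sample bound is at most an absolute constant times the printed bound. We obtain the printed numerical constant only when there are enough items (Proposition~\ref{prop:compare}).
\end{enumerate}

\subsection{Related work}

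\begin{table}[ht]
\centering
\caption{The steps of the two proofs.}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
{\bf Step} & {\bf DIS} & {\bf This paper}\\ \hline
Novel rows & two-sided perturbation of solid angles & one lower bound\\ \hline
Other rows & a further perturbation argument & scores sum to at most one\\ \hline
Regression & perturbation of a surrogate objective & optimality for the actual objective\\ \hline
Sampling error & cited & proved\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} compares our proof with that of DIS, which is the closest earlier work.

{\bf Separable topic discovery:} Solid angle scores come from \citet{Ding14}. They are analyzed under exact separability in \citet{DISrank,DIStopic}, again by controlling the scores of both novel and non-novel rows. Maximizing random linear functions to find vertices goes back to the pixel purity index in hyperspectral imaging. \citet{DS} use the fact that the normal cones of a polytope have total solid angle one, prove recovery without noise, and propose voting for noisy data. Robust guarantees for other vertex-finding algorithms appear in \citet{Arora}, \citet{GV} and \citet{BKK}. We have not found the counting argument of Lemma~\ref{lem:count} in this literature.

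{\bf Borrowed techniques:} The rotation of a pair of Gaussian vectors in Lemma~\ref{lem:arc} is the device used by \citet{Kane} for noise sensitivity. The average over matchings in Lemma~\ref{lem:conc} is the method of \citet{Hoeffding} for $U$-statistics. The exchange argument in Proposition~\ref{prop:swap} and the optimality inequality in Lemma~\ref{lem:reg} are standard.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:geom} its geometry. Section~\ref{sec:alg} states the algorithm and the theorem, and Section~\ref{sec:compare} relates the theorem to the printed one. Appendices~\ref{app:swap} and~\ref{app:main} prove the theorem. Appendix~\ref{app:compare} serves only the comparison.

\section{Mixed Membership Mallows Model}
\label{sec:model}

There are $Q$ items, $K\ge2$ components and $M$ independent users. Component $k$ gives a ranking $\sigma$ probability proportional to $\phi_k^{\mathrm{dist}(\sigma,\sigma_k)}$, where $\mathrm{dist}$ is Kendall's distance and $\phi:=\max_k\phi_k<1$. The $W=Q(Q-1)$ ordered pairs are written $w=(i,j)$, with reverse $\bar w=(j,i)$. The entry $\beta_{wk}$ of the \emph{ranking matrix} is the probability that component $k$ puts $i$ above $j$.

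A user draws a probability vector $\theta\in\mathbb R^K$ from a prior and then makes $N\ge2$ independent comparisons. Each has outcome $w$ with probability $(B\theta)_w$, where $B_{wk}=\mu_w\beta_{wk}$ and $\mu_w=\mu_{\bar w}>0$ is the probability of comparing the two items.

\begin{proposition}
\label{prop:swap}
If $\sigma_k$ puts $i$ above $j$ and $w=(i,j)$, then
\[
\phi_k^{2Q}\beta_{wk}\le\beta_{\bar wk}\le\phi_k\beta_{wk},
\qquad\text{and hence}\qquad
\beta_{wk}-\beta_{\bar wk}\ge(1-\phi)/2 .
\]
For $\phi_k>0$, we have $\beta_{\bar wk}=\phi_k\beta_{wk}$ exactly when $i$ and $j$ are adjacent in $\sigma_k$.
\end{proposition}

{\bf Second-order moments.} Let $a=\Ex\theta$ and $R=\Ex\theta\theta^\top$, and assume that $R$ has full rank. Put $p=Ba$ and $\eta=\min_wp_w$. As in DIS, the normalization below requires $\eta>0$. Define
\[
\bar B=\diag(p)^{-1}B\diag(a),\quad
\bar R=\diag(a)^{-1}R\diag(a)^{-1},\quad
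Y=\bar R\bar B^\top,\quad E=\bar BY .
\]
A single subscript on a matrix denotes a row. The rows $b_w$ of $\bar B$ are probability vectors, so every row $E_w=b_wY$ lies in the convex hull of $Y_1,\dots,Y_K$.

Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\bar R$, and let $s_{\min},s_{\max}$ be the extreme singular values of $\bar B$. We write
\[
\kappa=\frac{\lambda_{\min}}{\lambda_{\max}},\qquad
\chi=\frac{s_{\max}}{s_{\min}},\qquad
a_0=\frac{a_{\max}}{a_{\min}},\qquad
\Delta=a_{\min}(1-\phi)\le\frac1K,\qquad
h=\Delta\lambda_{\min}s_{\min}.
\]

To estimate $E$, split each user's comparisons into two halves and form the two $W\times M$ count matrices. Scale their rows to sum to one, obtaining $\widetilde X$ and $\widetilde X'$. The estimate is $\Eh=M\widetilde X'\widetilde X^\top$.

\section{A Geometric Approach by Counting}
\label{sec:geom}

The normal cone at $Y_k$ is $C_k=\{g\in\mathbb R^W: Y_kg\ge Y_lg\text{ for all }l\}$. For a standard Gaussian $g$, let $q=\min_k\Pr(g\in C_k)$. This is the minimum solid angle, called $q_\wedge$ in DIS.

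Besides the Euclidean norm we use $\|x\|_R=(x\bar Rx^\top/\lambda_{\min})^{1/2}$ for row vectors $x\in\mathbb R^K$. Since $\bar R^2\succeq\lambda_{\min}\bar R$,
\begin{equation}
\label{eq:norms}
\|x\|\le\|x\|_R,\qquad
\lambda_{\min}s_{\min}\|x\|_R\le\|xY\|\le\lambda_{\max}s_{\max}\|x\| .
\end{equation}

\subsection{Approximate Separability}

\begin{definition}[DIS]
The matrix $\beta$ is $\lambda$-approximately separable if each $k$ has a pair $w_k$ with $\beta_{w_kk}>0$ and $\beta_{w_kl}\le\lambda\beta_{w_kk}$ for all $l\ne k$.
\end{definition}

We fix one such \emph{novel pair} $w_k$ for each $k$. Our hypothesis on $\lambda$ is
\begin{equation}
\label{eq:lambda}
\lambda\le\frac{a_{\min}\,\kappa\,(1-\phi)\,q}{9K^2a_0\,\chi}.
\end{equation}

\begin{lemma}
\label{lem:geom}
Under \eqref{eq:lambda}, we have $s_{\min}\ge1/2$, $\;0<q\le1/K$, and
$\|E_{w_k}-Y_k\|\le hq/(9K)\le h/36$ for every $k$.
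\end{lemma}

\begin{proof}
All coordinates of $b_{w_k}$ except the $k$-th are at most $a_0\lambda$. With $e_k$ the $k$-th unit vector, this gives $\|b_{w_k}-e_k\|\le Ka_0\lambda\le1/(9K^2)$. So $\bar B$ has a $K\times K$ submatrix within $1/2$ of the identity in operator norm, and $s_{\min}\ge1/2$. The rows of $Y$ are therefore independent. Hence the cones $C_k$ have positive measure and partition $\mathbb R^W$ up to a null set, which gives $0<q\le1/K$. Finally, \eqref{eq:norms} and \eqref{eq:lambda} give $\|E_{w_k}-Y_k\|\le\lambda_{\max}s_{\max}Ka_0\lambda\le hq/(9K)$.
\end{proof}

\subsection{Novel Pair Detection}

Fix a tolerance $\zeta>0$. Rows $i$ and $j$ are \emph{rivals} if $\|\Eh_i-\Eh_j\|\ge\zeta/2$. Row $i$ \emph{wins} a direction $g$ if $\Eh_ig\ge\Eh_jg$ for every rival $j$. Its \emph{score} is the fraction that it wins of $P$ independent rotation-invariant directions. Winning does not depend on the length of $g$, so we may take the directions to be standard Gaussian.

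Two rivals can win the same direction only if their projections coincide, which has probability zero. Therefore, almost surely,
\begin{equation}
\label{eq:budget}
\text{the scores of any set of mutual rivals sum to at most }1 .
\end{equation}
We shall show that $w_k$ wins almost all of $C_k$. The cones cover the space, so the $K$ novel pairs nearly exhaust the total in \eqref{eq:budget}. A greedy selection can replace a novel pair only by a nearby row with at least the same score. Too little is then left for any further row.

\section{Algorithm and Sample Complexity}
\label{sec:alg}

Algorithm~1 of DIS runs the following three steps, which we number as they do.\footnote{We correct two misprints in their pseudocode. It has $\Eh_i-2\Eh_j$ where their definition of the solid angle and their proof use the difference of the rows, and its loop would select $K+1$ rows. We omit the estimate of the dispersions, about which their theorem makes no claim.}

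\begin{description}
\item[Algorithm 2 (detection).] Scan the rows in order of decreasing score. Retain a row if it is a rival of all rows retained so far. Stop at $K$ rows $i_1,\dots,i_K$.

\item[Algorithm 3 (regression).] For each $w$, minimize
\[
M\Big(\widetilde X_w-\sum_kc_k\widetilde X_{i_k}\Big)\Big(\widetilde X'_w-\sum_kc_k\widetilde X'_{i_k}\Big)^{\!\top}
\]
over probability vectors $c$. Precision $\epsilon$ means that the solver returns a probability vector $\hat b_w$ within $\epsilon$ of a minimizer in each coordinate. Put $\widehat B_{wk}=\hat p_w\hat b_{wk}$, where $\hat p_w$ is the observed frequency of $w$, and normalize the columns.

\item[Algorithm 4 (rounding).] In each column $k$, orient each pair according to the larger of $\widehat B_{wk}$ and $\widehat B_{\bar wk}$. Sort the items by their numbers of wins. Ties are broken at random.
\end{description}

\begin{theorem}
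\label{thm:main}
Suppose that $R$ has full rank and that $\beta$ is $\lambda$-approximately separable with $\lambda$ satisfying \eqref{eq:lambda}. Take $\zeta=2h/3$ and $\epsilon\le\Delta/1000$. Let $0<\delta<1$, $L=\log(3W/\delta)$ and $C_0=2.1\cdot10^9$. If
\begin{equation}
\label{eq:M}
M\ge M_*:=C_0\,\frac{K^2W\log W\cdot L}{\kappa\lambda_{\min}\,q^2\Delta^2}\,
\max\Big\{\frac1{N\eta^2},\ \frac1{a_{\min}^2}\Big\}
\qquad\text{and}\qquad
P\ge\frac{32L}{q^2},
\end{equation}
then with probability at least $1-\delta$ Algorithm~1 returns $\sigma_1,\dots,\sigma_K$ in some order. In particular, it is consistent as $M,P\to\infty$ for every fixed $N\ge2$.
\end{theorem}

As in DIS, the tolerance is chosen in terms of the model parameters. Since $s_{\max}\le\sqrt W$, Lemma~\ref{lem:geom} gives $\chi\le2\sqrt W$, so the threshold \eqref{eq:lambda} remains inverse polynomial. We have not optimized $C_0$.

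\section{Comparison with the Printed Theorem}
\label{sec:compare}

Theorem~2 of DIS asserts the same conclusion, with the same bound on $P$, under the hypotheses
\begin{align}
\lambda&\le\frac{a_{\min}\kappa(1-\phi)q}{8K^2a_0\sqrt{\log(W/q)}},\label{eq:plambda}\\
M&\ge\max\Big\{M_1,\ \frac{320\,WL}{N\eta^4\lambda_{\min}^2\Delta^2}\Big\},
\qquad M_1:=\frac{640\,W^2L}{N\eta^4(6\kappa/K)^2q^2}.\label{eq:pM}
\end{align}

\begin{proposition}
\label{prop:compare}
If $\chi\lambda$ satisfies the bound \eqref{eq:plambda}, then \eqref{eq:lambda} holds. Under \eqref{eq:lambda}, we have $\eta\le2a_{\min}$ and
\[
\frac{M_*}{M_1}\le1.2\cdot10^8\,
\min\Big\{128,\ \frac{\log W}{W^3\Delta^2}\Big\}\,
\max\Big\{1,\ \frac{N\eta^2}{a_{\min}^2}\Big\}.
\]
\end{proposition}

Thus the $N$-dependent term of $M_*$ is always $O(M_1)$, and it is at most $M_1$ once $W^3\Delta^2\ge1.2\cdot10^8\log W$. The $N$-free term is also $O(M_1)$ when $N$ is bounded or at most $(a_{\min}/\eta)^2$. Neither of our two corrections can be omitted.

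\begin{proposition}
\label{prop:false}
\leavevmode
\begin{enumerate}
\item[a.] There are a model with $\lambda=0$ and values of $M,N$ satisfying \eqref{eq:pM} for which Algorithm~1 always fails.
\item[b.] For every large $Q$ there is a model satisfying \eqref{eq:plambda} on which Algorithm~1, with exact regression, is inconsistent for every $\zeta>0$. It has $K=3$, $\kappa=a_0=1$, $q\ge1/4$, $\Delta\ge1/4$ and $\lambda\le200/\chi$.
\end{enumerate}
\end{proposition}

On the models of part b, the threshold \eqref{eq:lambda} is therefore sharp up to an absolute constant. The factor $\chi$ is lost in Appendix~C of DIS, where the conditioning of $Y$ is identified with that of $\bar R$. The bound $\|Y\|\le(1+(K-1)\lambda)\lambda_{\max}$ used there accounts for only $K$ of the $W$ rows of $\bar B$.

\appendix

\section{Proof for Proposition~\ref{prop:swap}}
\label{app:swap}

Exchanging $i$ and $j$ is a bijection from the rankings $\sigma$ with $j$ above $i$ to those with $i$ above $j$. It lowers the distance to $\sigma_k$ by $1+2t$, where $t\le Q-2$ counts the items lying between $i$ and $j$ in both $\sigma$ and $\sigma_k$. Summing over $\sigma$ gives the two inequalities. Also, $t=0$ for every $\sigma$ exactly when $i$ and $j$ are adjacent in $\sigma_k$. Since $\beta_{wk}+\beta_{\bar wk}=1$, we get $\beta_{wk}\ge1/2$ and $\beta_{wk}-\beta_{\bar wk}\ge(1-\phi)\beta_{wk}\ge(1-\phi)/2$. \qed

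\section{Analysis of Algorithm 1}
\label{app:main}

Assume the hypotheses of Theorem~\ref{thm:main}. Until Section~\ref{app:sample}, we fix data for which
\begin{equation}
\label{eq:event}
\max_{i,j}|\Eh_{ij}-E_{ij}|\le\tau:=\frac{q\Delta\lambda_{\min}}{1000K\sqrt{W\log W}},
\qquad
\max_w\Big|\frac{\hat p_w}{p_w}-1\Big|\le\frac{\Delta}{1000}.
\end{equation}
By Lemma~\ref{lem:geom}, every row of $\Eh-E$ then has norm at most
\[
\nu:=\frac{hq}{500K\sqrt{\log W}}\le\frac h{1000}.
\]

\subsection{Correctness of Algorithm 2}

Let $D_k$ be the set of directions in $C_k$ that $w_k$ does not win.

\begin{lemma}
\label{lem:arc}
For a standard Gaussian $g$, we have $\Pr(g\in D_k)\le q/(2K)$.
\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$. Put $G=[\,g\ \ g'\,]$, $\;g_t=g\cos t+g'\sin t$, and
\[
\xi=\|(Y_k-E_{w_k})G\|+2\max_j\|(\Eh_j-E_j)G\| .
\]
For a unit vector $u$, the variable $\|uG\|^2/2$ is standard exponential and $\Ex\|uG\|=\sqrt{\pi/2}$. A maximum of $W$ standard exponentials has mean at most $\int_0^\infty\min(1,We^{-t})\,dt=1+\log W$. Hence
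\[
\Ex\xi\le\sqrt{\pi/2}\,\frac{hq}{9K}+2\nu\sqrt{2+2\log W}\le0.15\,\frac{hq}K .
\]
Let $F$ be the event that $g\in C_k$ but $g_t\notin C_k$ for some $|t|\le5\xi/h$.

Suppose that $g\in D_k$. Take the first rival $j$ of $w_k$ with $\Eh_jg>\Eh_{w_k}g$, and put $v=Y_k-E_j$. Since $E_j$ lies in the convex hull of the $Y_l$, the functional $v$ is nonnegative on $C_k$. The choice of $j$ gives
\[
0\le vg<\xi,\qquad \|v\|\ge h/3-h/36-2\nu\ge0.3h .
\]
The vector $v$ does not depend on $g'$, so with conditional probability at least $1/2$ we have $|vg'|\ge\frac23\|v\|\ge h/5$. In that case $vg_t$ changes sign at an angle of size $\arctan(vg/|vg'|)<5\xi/h$, and $F$ occurs. Thus $\Pr(g\in D_k)\le2\Pr(F)$.

Now replace $(g,g')$ by $(g_\alpha,g_{\alpha+\pi/2})$, with $\alpha$ uniform on the circle. This preserves the law of the pair and the value of $\xi$. As $C_k$ is a convex cone, the set $\{\alpha:g_\alpha\in C_k\}$ is an arc or a null set. The rotated pair satisfies $F$ only if $\alpha$ lies in this arc, within $5\xi/h$ of one of its two ends. So $\Pr(F)\le5\,\Ex\xi/(\pi h)\le q/(4K)$.
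\end{proof}

\begin{lemma}
\label{lem:count}
With probability at least $1-\delta/3$ over the directions, Algorithm~2 returns $K$ rows which, after relabeling, satisfy $\|b_{i_k}-e_k\|_R\le0.364\,\Delta$.
\end{lemma}

\begin{proof}
Let $f$ be the fraction of the sampled directions that lie in $D=\bigcup_lD_l$. The variable $\mathbf 1[g\in C_k\setminus D_k]-\mathbf 1[g\in D]$ takes values in $[-1,1]$. By Lemma~\ref{lem:arc}, its mean is at least $q-(K+1)q/(2K)\ge q/4$. By Hoeffding's inequality, its sample mean is positive except with probability $e^{-Pq^2/32}\le\delta/(3W)$. Since $K\le W$, with probability at least $1-\delta/3$ every $w_k$ has score greater than $f$. Moreover, each direction outside $D$ is won by some $w_k$, so these $K$ scores sum to at least $1-f$.

Let the scan run through all rows without stopping. If $w_k$ is retained, put $i_k=w_k$. Otherwise, let $i_k$ be a row retained earlier that is not a rival of $w_k$. In either case $i_k$ scores at least as much as $w_k$, and
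\[
\|E_{i_k}-Y_k\|\le h/3+2\nu+h/36\le0.364\,h .
\]
By \eqref{eq:norms}, $\|b_{i_k}-e_k\|_R\le0.364\,\Delta<1/2$. In particular, the rows $i_k$ are distinct.

Their scores sum to at least $1-f$, so by \eqref{eq:budget} every other retained row has score at most $f$. Each $i_k$ has score greater than $f$. Hence $i_1,\dots,i_K$ are the first $K$ rows retained.
\end{proof}

\subsection{Correctness of Algorithms 3 and 4}

\begin{lemma}
\label{lem:reg}
If $\|b_{i_k}-e_k\|_R\le0.364\,\Delta$ for all $k$, then Algorithms~3 and~4 return $\sigma_1,\dots,\sigma_K$.
\end{lemma}

\begin{proof}
Let $A$ be the matrix with rows $b_{i_k}$. The Frobenius norm of $I-A$ is at most $0.364\,\Delta\sqrt K<0.26$. So $\|xA\|_R\ge\|xA\|\ge0.74\|x\|$ for all $x$.

Fix $w$, and let $\mathbf e_j$ denote the unit row vectors of $\mathbb R^W$. The regression objective equals $u\Eh u^\top$, where $u=\mathbf e_w-\sum_kc_k\mathbf e_{i_k}$. Let $c$ be a minimizer, and put $x=c-b_w$ and $z=\sum_kx_k\mathbf e_{i_k}$. Moving $c$ towards the feasible point $b_w$ moves $u$ in the direction $z$, so $z(\Eh+\Eh^\top)u^\top\ge0$. By \eqref{eq:event},
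\[
zEu^\top\ge-\tau\|z\|_1\|u\|_1\ge-2\tau\sqrt K\,\|x\| .
\]
Here $E=\bar B\bar R\bar B^\top$, $\;z\bar B=xA$ and $u\bar B=b_w(I-A)-xA$. By convexity, $\|b_w(I-A)\|_R\le0.364\,\Delta$. The Cauchy--Schwarz inequality therefore gives
\[
\|xA\|_R^2\le0.364\,\Delta\,\|xA\|_R+2\tau\sqrt K\,\|x\|/\lambda_{\min}.
\]
If $x\ne0$, we divide by $\|xA\|_R$ and obtain
\[
0.74\|x\|\le0.364\,\Delta+\frac{2\tau\sqrt K}{0.74\,\lambda_{\min}}\le0.365\,\Delta .
\]
So $\|x\|\le0.494\,\Delta$. Adding the precision $\epsilon$ and the error in $\hat p_w$, we have for all $w$ and $k$
\[
|\hat p_w\hat b_{wk}-p_wb_{wk}|<p_w\Delta/2 .
\]

Suppose that $\sigma_k$ agrees with $w$. By Proposition~\ref{prop:swap} and the identity $p_w+p_{\bar w}=\mu_w$,
\[
p_wb_{wk}-p_{\bar w}b_{\bar wk}=\mu_wa_k(\beta_{wk}-\beta_{\bar wk})\ge(p_w+p_{\bar w})\Delta/2 .
\]
Hence $\hat p_w\hat b_{wk}>\hat p_{\bar w}\hat b_{\bar wk}$. Column normalization preserves this inequality. So column $k$ orients every pair as $\sigma_k$ does, and sorting returns $\sigma_k$.
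\end{proof}

\subsection{Overall sample complexity}
\label{app:sample}

\begin{lemma}
\label{lem:conc}
If $M\ge M_*$, then \eqref{eq:event} holds with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Put $f_i=(B\theta)_i/p_i=\sum_kb_{ik}\theta_k/a_k$. Then $0\le f_i\le\min(1/\eta,1/a_{\min})$, $\;\Ex f_i=1$ and $\Ex f_if_j=E_{ij}=b_i\bar Rb_j^\top$. So $\Lambda=\max_{i,j}E_{ij}$ satisfies
\[
\lambda_{\min}/K\le\Lambda\le\min(\lambda_{\max},\,1/\eta,\,1/a_{\min}).
\]
For one user, let $y_i$ and $y_i'$ be the frequencies of $i$ in the two halves, divided by $p_i$. With $\langle\cdot\rangle$ denoting the average over users,
\[
\Eh_{ij}=\frac{\langle y_i'y_j\rangle}{\langle y_i'\rangle\langle y_j\rangle}.
\]

We use the following consequence of $e^x\le1+x+x^2$ for $|x|\le1$. If $S$ is a sum of independent variables with values in $[0,c]$, then
\begin{equation}
\label{eq:mgf}
\Ex e^{tS}\le\exp\big((t+ct^2)\,\Ex S\big)\qquad\text{for }|t|\le1/c .
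\end{equation}
Let $n=\lfloor N/2\rfloor$, $\;\gamma_1=1/(n\eta^2)$, $\;\gamma_2=1/a_{\min}^2$ and $\gamma=\gamma_1+\gamma_2$. Match $n$ comparisons of the primed half with $n$ comparisons of the other half. Count the matched pairs with outcomes $i$ and $j$ respectively, and divide by $np_ip_j$. Given $\theta$, this is a sum of independent variables in $[0,\gamma_1]$, with total mean $f_if_j$. Its average over all matchings is $y_i'y_j$. Apply Jensen's inequality, then \eqref{eq:mgf} given $\theta$, and then \eqref{eq:mgf} to the single variable $f_if_j\in[0,\gamma_2]$. For $|t|\le1/(2\gamma)$ we get
\[
\Ex e^{ty_i'y_j}\le\Ex e^{(t+\gamma_1t^2)f_if_j}\le\exp(tE_{ij}+4\gamma\Lambda t^2).
\]
The same two applications of \eqref{eq:mgf} work for $y_i$ and $y_i'$, with ranges $1/(n\eta)$ and $1/a_{\min}$. These ranges sum to at most $\gamma/\Lambda$. So $\Ex e^{ty_i}\le\exp(t+4\gamma t^2/\Lambda)$ for $|t|\le\Lambda/(2\gamma)$, and likewise for $y_i'$.

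Put $\rho=\tau/(4\Lambda)\le\Delta/1000$. Use Markov's inequality with $t=\pm\rho/(8\gamma)$ for the products and $t=\pm\rho\Lambda/(8\gamma)$ for the single frequencies. Each of the $W^2+2W$ inequalities
\[
|\langle y_i'y_j\rangle-E_{ij}|\le\rho\Lambda,\qquad
|\langle y_i\rangle-1|\le\rho,\qquad
|\langle y_i'\rangle-1|\le\rho
\]
then fails with probability at most
\[
2\exp\Big(-\frac{M\rho^2\Lambda}{16\gamma}\Big)=2\exp\Big(-\frac{M\tau^2}{256\,\gamma\Lambda}\Big)\le2e^{-2L}.
\]
The last step uses \eqref{eq:M}, $\;\Lambda\le\lambda_{\max}$ and $\gamma\le4\max\{1/(N\eta^2),1/a_{\min}^2\}$. The total failure probability is at most $4W^2(\delta/3W)^2\le\delta/2$.

When all the inequalities hold, $|\Eh_{ij}-E_{ij}|\le\Lambda(3\rho+\rho^2)/(1-\rho)^2\le\tau$. Also $\hat p_w/p_w$ is a weighted average of $\langle y_w\rangle$ and $\langle y_w'\rangle$, so it is within $\rho$ of $1$.
\end{proof}

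\begin{proof}[Proof of Theorem~\ref{thm:main}]
The directions are independent of the data. By Lemmas~\ref{lem:conc}, \ref{lem:count} and~\ref{lem:reg}, the algorithm fails with probability at most $\delta/2+\delta/3<\delta$.
\end{proof}

\section{Proofs for Propositions~\ref{prop:compare} and~\ref{prop:false}}
\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
The first claim follows from $8\sqrt{\log(W/q)}\ge8\sqrt{\log4}>9$. Next,
\[
\frac{M_*}{M_1}=\frac{9C_0}{160\,\lambda_{\max}}\cdot\frac{\eta^2\log W}{W\Delta^2}\cdot\max\Big\{1,\frac{N\eta^2}{a_{\min}^2}\Big\}.
\]
We have $\lambda_{\max}\ge1$, because $a^\top\bar Ra=1$ and $\|a\|\le1$. Also $\eta\le1/W$. Choosing $k$ with $a_k=a_{\min}$ gives $\eta\le p_{w_k}\le a_{\min}+\lambda\le2a_{\min}$. It remains to show that $\eta^2\log W\le128\,W\Delta^2$.

If $\phi\le1/2$, this follows from $\Delta\ge\eta/4$. Otherwise, take a column of $\beta$ with dispersion $\phi$. All its entries are at least $\phi^{2Q}/2$ by Proposition~\ref{prop:swap}, and its entry at another component's novel pair is at most $\lambda$. So $\phi^{2Q}\le2\lambda\le a_{\min}/e$, and
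\[
1-\phi\ge\tfrac12\log(1/\phi)\ge\frac{\log(e/a_{\min})}{4Q}.
\]
The function $x\log(e/x)$ increases on $(0,1]$, and $a_{\min}\ge\eta/2$. Hence $\Delta\ge\eta\log(2eW)/(8Q)$. Since $Q^2\le2W$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}a]
Take two opposite rankings, $\phi=0$, uniform $\mu$, and the uniform prior on $\{e_1,e_2\}$. Then $\lambda=0$, $\eta>0$, and $R$ has full rank. For large $N$, the bound \eqref{eq:pM} allows $M=1$. With one user, $\Eh$ is either undefined or the all-ones matrix. No two rows are rivals, so Algorithm~2 cannot return two rows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}b]
{\bf The model.} Take uniform $\mu$ and the uniform prior on $\{e_1,e_2,e_3\}$, so that $\bar R=3I$. Let $\phi_1=\phi_2=0$ and $\lambda=\phi_3/(1+\phi_3)=100/Q$. Listing items from the top, let
\[
\sigma_1=(2,1,3,4,5,\dots,Q),\quad
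\sigma_2=(1,2,4,3,5,\dots,Q),\quad
\sigma_3=(1,2,3,4,Q,Q-1,\dots,5).
\]
Put $w_1=(2,1)$ and $w_2=(4,3)$. The rows of $\beta$ at $w_1,w_2,\bar w_1,\bar w_2$ are
\[
(1,0,\lambda),\qquad(0,1,\lambda),\qquad(0,1,1-\lambda),\qquad(1,0,1-\lambda).
\]
Half of the other rows have the form $(1,1,x)$ and half the form $(0,0,x)$, with $0<x<1$. So $\beta$ is $\lambda$-approximately separable. As in Lemma~\ref{lem:geom}, $s_{\min}\ge1/2$, whence $\chi\le2Q$.

The vector $Y_k$ is three times column $k$ of $\bar B$. By symmetry, $Y_1Y_2Y_3$ is an isosceles triangle with base $\|Y_1-Y_2\|\le6$ and height $H\ge3\sqrt{W/2-2}\ge Q$. It is acute, so $q\ge1/4$, and \eqref{eq:plambda} holds for large $Q$.

Identify row $w$ with the point $E_w$, which has height $Hb_{w3}$ above the base. The rows $(0,0,x)$ sit at the apex $Y_3$, and the rows $(1,1,x)$ lie on the axis of symmetry. Let $m$ be a lowest row on the axis. Let $m'$ be the pair $(5,6)$, whose row is $(1,1,\lambda)$. By Proposition~\ref{prop:swap} the pair $(5,7)$ has $x<\lambda$, so $m$ is strictly below $m'$. In turn, $m'$ is at least $H\lambda/3\ge33$ below all four off-axis rows.

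{\bf The selected rows.} Fix $Q$ and $r=\zeta/2>0$, and let $M,P\to\infty$, so that $\Eh\to E$ in probability. The statements below hold with probability tending to one. Coinciding points are not rivals. If a set of other points subtends an angle $\alpha<\pi$ at a row, then that row beats all of them on a fraction $\frac12-\frac{\alpha}{2\pi}+o(1)$ of the directions. In particular, $m$ and the apex rows have scores above $0.4$.

We may assume that three rows are selected, since otherwise the algorithm fails. We claim that their convex hull has a vertex other than $w_1$, $w_2$ and $Y_3$. If not, then up to symmetry one of two cases holds:
\begin{enumerate}
\item[(i)] both $w_1$ and $w_2$ are selected, so $r\le6$, and no selected row is lower than they are;
\item[(ii)] the selected rows are $w_1$, $\bar w_2$ and an apex row.
\end{enumerate}
In both cases $m$ and $m'$ are rivals of every selected row other than $w_1$. In (i) this follows from the gap in height. In (ii), those rows are farther from $m$ and $m'$ than from $w_1$. So it suffices to show that $m$ or $m'$ outscores $w_1$: that row would have been selected, a contradiction.

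If $r<\|E_m-E_{w_1}\|$, then $m$, $w_1$ and an apex row are mutual rivals. By \eqref{eq:budget}, $w_1$ scores below $0.2$, and $m$ outscores it.

If $r\ge\|E_m-E_{w_1}\|$, we are in case (ii). Then $\bar w_2$ is a rival of $w_1$, and so is the more distant $\bar w_1$. On the other hand, $w_1$, $w_2$ and the axis rows below $m'$ are not rivals of $m'$. So all rivals of $m'$ lie in the angle that the segment $\bar w_1\bar w_2$ subtends at $m'$. Let this segment have half-length $u\le3$. From a point at depth $y$ below it and at distance $v\le3$ from the axis, it subtends an angle $\alpha$ with
\[
2u\cot\alpha=y+(v^2-u^2)/y .
\]
The depth $y$ is at least $H/3$ at $w_1$, and it is larger by at least $33$ at $m'$. So the angle is strictly smaller at $m'$, and $m'$ outscores $w_1$. This proves the claim.

{\bf The output.} Let $w$ be a vertex given by the claim. From the list of rows, at least two reference rankings agree with $w$. In the regression for $w$, put total weight $t$ on the other two selected rows. Since $w$ is outside their convex hull, the objective is at least $(c_0-4\max_{i,j}|\Eh_{ij}-E_{ij}|)\,t^2$ for a constant $c_0>0$. The minimizer therefore has $t=0$, and $\widehat B_{wk}=0$ in two columns.

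With probability at least $1/4$ over the tie-breaking, both columns orient this pair as $\bar w$. The three tournaments are then not the reference rankings. A tournament with distinct win counts is transitive, and sorting returns it unchanged. If instead some win counts tie, the random sort is correct with probability at most $1/2$. So the algorithm fails with probability at least $1/8-o(1)$.
\end{proof}

\end{document}
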